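\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PX}{\mathcal{P}_{\X}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Exact Parallel Speedup of the\\ Markovian Incremental Stochastic Subgradient Algorithm}
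\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markovian incremental stochastic subgradient algorithm of Massambone, Costa and Helou minimizes a weighted sum of nonsmooth convex functions by averaging the steps taken along $M$ independent Markov chains. We determine how much the parallel chains accelerate it. Let the chains have period at most $\delta$ and mixing time at most $\tau$, and let the error be measured on averages of $L$ consecutive iterates. For chains started in equilibrium and the best constant stepsize, the normalized worst-case error over $T\ge\tau+\delta$ iterations is, up to universal constants,
\[
\sqrt{\kappa/T},\qquad \kappa=\delta+\frac{\tau}{M}+\frac{\tau}{\sqrt{\tau+L}} .
\]
For aperiodic chains the speedup is therefore $\min\{M,\tau,\sqrt{\tau+L}\}$. Individual iterates stop improving at $M=\sqrt\tau$. Time averages enjoy the full speedup exactly when $\tau+L$ is at least of order $\min\{M,\tau\}^2$. The last term of $\kappa$ disappears when subgradient steps are replaced by proximal steps, or when the chains are numerous enough to cover the network.

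\noindent\textbf{keywords:} Incremental subgradient method, Markov chains, parallel speedup, nonsmooth optimization, lower bounds.
\end{abstract}

\section{Introduction}

Incremental subgradient methods \cite{NB} minimize a sum of convex functions by processing one summand at a time. When the summands belong to the agents of a network, the processing order has to respect the links, and it is natural to generate it with a Markov chain \cite{RNV,JRJ}. The price is that consecutive summands are correlated. If the chain has mixing time $\tau$, the error after $T$ iterations is of order $\sqrt{\tau/T}$, up to logarithms, and this cannot be improved in general \cite{DAJJ}. Later work has given adaptivity to $\tau$ \cite{DL}, finer results for smooth functions \cite{Even}, and $O(T^{-1/2})$ bounds for a periodic chain when the state-dependent part of the subgradient is Lipschitz \cite{BS}.

Massambone, Costa and Helou \cite{MCH} proposed to run $M$ chains at once and to average their steps. Their algorithm, called MISSA, accepts periodic and reducible chains. They point to parallel processing as one of its advantages and leave the optimization of its rate for future work. Their bounds do not improve with $M$, and neither does the bound obtained by applying \cite{DAJJ} to the product chain. This leaves the basic question of what the additional chains are worth.

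One would hope that $M$ chains divide $\tau$ by $M$. Linear speedups under Markovian sampling are known for contractive iterations \cite{KSJM}, and a similar effect is known for smooth losses with reused minibatches \cite{AAKTZ}. Without smoothness there is a real obstacle. Subgradient steps of size $\lambda$ are not nonexpansive, and changing one summand can move the iterate by $\lambda\sqrt t$ in $t$ steps, however many summands are averaged \cite{BFGT}. For this reason the subgradient method can overfit an arbitrarily large fixed sample \cite{AKL}. In MISSA, the agents occupied by the chains act like a fixed sample for about $\tau$ iterations.

The present paper determines the exact cost of this effect. Its contributions are the following.
\begin{itemize}
\item[(a)] We bound the error of averages of $L$ consecutive iterates in terms of $\kappa=\delta+\tau/M+\tau/\sqrt{\tau+L}$, where $\delta$ bounds the periods. The bound has no logarithmic factor and does not depend on the dimension, the number of agents or the weights. It covers nonreversible, periodic and reducible chains.
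\item[(b)] We prove that all three terms are necessary, for all values of the parameters. This gives the exact order of the worst-case error for every small stepsize, and also for the best constant stepsize.
\item[(c)] We show that the third term disappears for proximal subiterations, and also when the chains cover the network.
\end{itemize}
Instability alone would suggest a term $\sqrt\tau$ in place of $\tau/\sqrt{\tau+L}$. The improvement rests on one observation: although a single chain can displace the iterate by $\lambda\sqrt\tau$, its \emph{mean} effect on the iterate is only of order $\lambda(1+\tau/M)$. Remark~\ref{rem:credit} lists the ideas taken from earlier work.

Section~\ref{sec:alg} recalls the problem and the algorithm. Section~\ref{sec:conv} states the main results and proves the upper bounds. Section~\ref{sec:ex} constructs the worst-case examples, and Section~\ref{sec:concl} concludes.

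\section{The algorithm}\label{sec:alg}

\subsection{Problem formulation}

Each agent $i\in\{1,\dots,m\}$ holds a convex function $f_i:\R^d\to\R$. The problem is to minimize
\[
f(\x):=\sum_{i=1}^m\omega_if_i(\x)\qquad\text{over }\x\in\X\subset\R^d,
\]
where the probability vector $\omega$ is specified in \eqref{eq:weights}. We write $f^*$ for the minimum value and $\PX$ for the Euclidean projection onto $\X$.

\subsection{Algorithm description}

Let $s_1,\dots,s_M$ be independent Markov chains on the agents, with a common transition matrix $P$. From a deterministic point $\x^0\in\X$, MISSA with stepsize $\lambda>0$ computes
\begin{equation}\label{eq:missa}
\x_\ell^{k+1}=\x^k-\lambda(\g_\ell^k+\boldsymbol\epsilon_\ell^{k+1}),\qquad
\x^{k+1}=\PX\Big(\frac1M\sum_{\ell=1}^M\x_\ell^{k+1}\Big),
\end{equation}
where $\g_\ell^k\in\partial f_{s_\ell(k+1)}(\x^k)$ and $\boldsymbol\epsilon_\ell^{k+1}$ is a random error.

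The matrix $P$ is arbitrary. In particular, a block diagonal $P$ describes chains that follow different rules on different groups of agents. Let $\delta$ be an integer upper bound on the periods of the recurrent classes. Let $\Delta$ be the limit of $P^t$ as $t\to\infty$ along common multiples of these periods. We say that the \emph{mixing time} is at most the integer $\tau\ge1$ if $\|P^\tau-\Delta P^\tau\|_\infty\le1/2$, where $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. For irreducible aperiodic chains this is the usual total variation notion \cite{LP}. Since $\Delta$ is stochastic, idempotent and commutes with $P$,
\begin{equation}\label{eq:mix}
\|P^t-\Delta P^t\|_\infty\le2^{-\lfloor t/\tau\rfloor}\quad(t\ge\tau),\qquad
\|P^t-\Delta P^t\|_\infty\le2\quad(t\ge0).
\end{equation}

We suppose that the law of each $s_\ell(0)$ is supported on one cyclic class of one recurrent class. Every deterministic recurrent starting state qualifies, and other starts are treated in Remark~\ref{rem:transient}. Let $\pi_\ell$ and $\delta_\ell$ be the stationary distribution and the period of that recurrent class. The weights are the Ces\`aro weights of \cite{MCH},
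\begin{equation}\label{eq:weights}
\omega_i=\frac1M\sum_{\ell=1}^M\pi_\ell(i).
\end{equation}
Let $\mu_\ell^k$ be the restriction of $\delta_\ell\pi_\ell$ to the cyclic class that contains $s_\ell(k)$. These probability vectors are $\delta_\ell$-periodic in $k$, with average $\pi_\ell$ over a period. For $h$ in the support of $\mu^k_\ell$, row $h$ of $\Delta P^t$ equals $\mu_\ell^{k+t}$. We say that the chains start \emph{in equilibrium} if $s_\ell(0)$ has law $\mu_\ell^0$ for every $\ell$. We put $\chi=0$ in that case and $\chi=1$ otherwise.

Finally, let $L$ divide $T$, and split $\{0,\dots,T-1\}$ into $T/L$ windows $W$ of $L$ consecutive times. We study
\[
\Err(T,L):=\frac LT\sum_W\EE[f(\bar\x_W)-f^*],\qquad \bar\x_W:=\frac1L\sum_{k\in W}\x^k .
\]
For $L=1$ this is the mean error of the individual iterates. For $L=T$ it is the error of the usual averaged iterate.

\section{Convergence analysis}\label{sec:conv}

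\subsection{Assumptions}

\emph{Notations:} Vector norms are Euclidean unless indicated. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Also, $t_+=\max\{t,0\}$.

\begin{assumption}\label{as:1}
The set $\X$ is nonempty, convex and compact, with diameter at most $D$. All subgradients of the $f_i$ at points of $\X$ have norm at most $C$.
\end{assumption}

\begin{assumption}\label{as:2}
There is a filtration $\{\GG_k\}$, with $\GG_0$ trivial, such that $s_\ell(k)$, $\g_\ell^{k-1}$ and $\boldsymbol\epsilon_\ell^k$ are $\GG_k$-measurable for $k\ge1$. Given $\GG_k$ with $k\geq1$, the chains evolve independently from their current states, with transition matrix $P$.
\end{assumption}

\begin{assumption}\label{as:3}
The errors satisfy $\EE[\boldsymbol\epsilon_\ell^{k+1}\mid\GG_k]=0$ and $\EE[\|\boldsymbol\epsilon_\ell^{k+1}\|^2\mid\GG_k]\le\nu^2$.
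\end{assumption}

We set $G:=C+\nu$. The choice of subgradients may depend on the past, and the errors of different chains may be correlated.

\subsection{Analysis}

Define
\[
\kappa:=\delta+\frac\tau M+\frac{\tau}{\sqrt{\tau+L}} .
\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:1}--\ref{as:3}, for every $\lambda>0$,
\begin{equation}\label{eq:upper}
\Err(T,L)\lesssim\frac{D^2}{\lambda T}+\lambda G^2\kappa+\chi\frac{GD\tau}{T}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $G,D>0$ and positive integers $M,\tau,\delta,L,T$ such that $L$ divides $T$ and $T\ge\tau+\delta$. Let $\mathcal E(\lambda)$ be the supremum of $\Err(T,L)$ over all instances with these parameters, of any dimension and any number of agents, that satisfy Assumptions \ref{as:1}--\ref{as:3} and start in equilibrium. Then
\begin{equation}\label{eq:sharp1}
\mathcal E(\lambda)\asymp\min\Big\{GD,\frac{D^2}{\lambda T}\Big\}+\lambda G^2\kappa
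\qquad\text{for }0<\lambda\le\frac{D}{G(\tau+\delta)},
\end{equation}
and
\begin{equation}\label{eq:sharp2}
\inf_{\lambda>0}\mathcal E(\lambda)\asymp GD\sqrt{\kappa/T}.
\end{equation}
The lower bounds hold with $\nu=0$, irreducible $P$, at most $\max\{\delta,M^2\tau\}$ agents, and subgradients that are fixed functions of the agent and the point.
\end{theorem}

For aperiodic chains, $\kappa\asymp\tau/\min\{M,\tau,\sqrt{\tau+L}\}$, whereas a single chain has $\kappa\asymp\tau$. The two extreme cases of \eqref{eq:sharp2} are then
\[
GD\Big(\sqrt{\frac{\tau}{MT}}+\frac{\tau^{1/4}}{\sqrt T}\Big)\quad(L=1),
\qquad
GD\Big(\frac1{\sqrt T}+\sqrt{\frac{\tau}{MT}}+\frac{\sqrt\tau}{T^{3/4}}\Big)\quad(L=T).
\]
The next theorem gives two ways of removing the third term of $\kappa$.

\begin{theorem}\label{thm:remove}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $\nu=0$.
\begin{itemize}
\item[(i)] Suppose that the subiterations in \eqref{eq:missa} are replaced by
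\[
\x_\ell^{k+1}=\arg\min_{\x\in\X}\Big\{f_{s_\ell(k+1)}(\x)+\frac1{2\lambda}\|\x-\x^k\|^2\Big\}.
\]
Then \eqref{eq:upper} holds with $\delta+\tau/M$ in place of $\kappa$.
\item[(ii)] For the original method, \eqref{eq:upper} holds with $\delta+\tau/M+\gamma\sqrt\tau$ in place of $\kappa$, where $\gamma=(\sum_i\omega_ie^{-M\omega_i/8})^{1/2}$. For uniform weights, $\gamma\sqrt\tau\le1$ as soon as $M\ge8m\ln\tau$.
\end{itemize}
\end{theorem}

The proofs need four auxiliary results. Let $\varphi_k:=\frac1M\sum_\ell f_{s_\ell(k+1)}$. Nonexpansivity of $\PX$, the subgradient inequality and Assumption~\ref{as:3} give $\EE\|\x^{k+1}-\x^k\|\le\lambda G$ and, for every $\GG_k$-measurable $\y\in\X$,
\begin{equation}\label{eq:step}
\EE\|\x^{k+1}-\y\|^2\le\EE\|\x^k-\y\|^2-2\lambda\EE[\varphi_k(\x^k)-\varphi_k(\y)]+\lambda^2G^2 .
\end{equation}
Given times $0\le j\le k$ and a chain $\ell$, we use the $\sigma$-algebras
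\[
\HH_\ell:=\GG_j\vee\sigma\big(s_\ell(t):t>j\big),\qquad
\KK_\ell:=\GG_j\vee\sigma\big(s_{\ell'}(t):\ell'\ne\ell,\ j<t\le k\big).
\]
After time $j$, the first reveals only chain $\ell$ and the second reveals only the other chains. Note that $\KK_\ell\subset\GG_k$. We also set
\[
V(w):=\lambda G\Big(\sqrt w+\frac w{\sqrt M}\Big),\qquad S(w):=\lambda G\Big(2\sqrt w+\frac wM\Big).
\]
For $n\ge1$ we have $V(n\tau)\le nV(\tau)$ and $S(n\tau)\le nS(\tau)$. Moreover,
\begin{equation}\label{eq:VS}
\frac{V(\tau)}{\sqrt M}\le2\lambda G\Big(1+\frac\tau M\Big),\qquad
S(\tau)\sqrt{\frac{\tau}{\tau+L}}\le\lambda G\Big(\frac{2\tau}{\sqrt{\tau+L}}+\frac\tau M\Big).
\end{equation}

The first lemma bounds the mean effect of a chain on the iterate. The effects of different chains are orthogonal, so they have to share the variance of the iterate.

\begin{lemma}\label{lem:var}
Let $0\le j\le k$, $\z=\EE[\x^k\mid\GG_j]$ and $\bu_\ell=\EE[\x^k\mid\HH_\ell]-\z$. Then
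\[
\sum_{\ell=1}^M\EE\|\bu_\ell\|^2\le\EE\|\x^k-\z\|^2\le V(k-j)^2 .
\]
\end{lemma}

\begin{proof}
Given $\GG_j$, the vectors $\bu_\ell$ are independent and centered, so they are orthogonal in $L^2$. Also $\EE\langle\x^k-\z,\bu_\ell\rangle=\EE\|\bu_\ell\|^2$. Expanding $\EE\|\x^k-\z-\sum_\ell\bu_\ell\|^2\ge0$ gives the first inequality.

Fix $j$ and put $v_k^2=\EE\|\x^k-\EE[\x^k\mid\GG_j]\|^2$, so that $v_j=0$. The points $\z$ and $\z+\bu_\ell$ lie in $\X$, and $s_\ell(k+1)$ is $\HH_\ell$-measurable. Jensen's inequality conditional on $\HH_\ell$ yields
\[
\EE f_{s_\ell(k+1)}(\z)\le\EE f_{s_\ell(k+1)}(\z+\bu_\ell)+G\,\EE\|\bu_\ell\|
\le\EE f_{s_\ell(k+1)}(\x^k)+G\,\EE\|\bu_\ell\| .
\]
Averaging over $\ell$ and using the first inequality, we get $\EE[\varphi_k(\z)-\varphi_k(\x^k)]\le Gv_k/\sqrt M$. Since $\z$ is $\GG_j$-measurable, \eqref{eq:step} gives
\[
v_{k+1}^2\le\EE\|\x^{k+1}-\z\|^2\le v_k^2+\frac{2\lambda G}{\sqrt M}v_k+\lambda^2G^2 .
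\]
Lemma~\ref{lem:rec} in the Appendix completes the proof.
\end{proof}

The second lemma bounds the full effect of a chain.

\begin{lemma}\label{lem:stab}
For $0\le j\le k$ and each $\ell$, there is a $\KK_\ell$-measurable $\y\in\X$ with $\EE\|\x^k-\y\|^2\le S(k-j)^2$. If $\nu=0$, then $\|\x^k-\y\|\le S(k-j)$ almost surely.
\end{lemma}

\begin{proof}
Let $\hat\g_i(\y)$ be the element of least norm in $\partial f_i(\y)$. Put $\y^j=\x^j$ and
\[
\y^{t+1}=\PX\Big(\y^t-\frac\lambda M\sum_{\ell'\ne\ell}\hat\g_{s_{\ell'}(t+1)}(\y^t)\Big),\qquad j\le t<k .
\]
Then $\y:=\y^k$ is $\KK_\ell$-measurable. Let $v_t^2=\EE\|\x^t-\y^t\|^2$. Drop the projections in $v_{t+1}^2$ and expand the square. The cross terms of the chains $\ell'\ne\ell$ are nonpositive by monotonicity of the subdifferential. The cross terms of the errors have mean zero, because $\x^t-\y^t$ is $\GG_t$-measurable. Thus
\[
v_{t+1}^2\le v_t^2+\frac{2\lambda G}Mv_t+4\lambda^2G^2,
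\]
and Lemma~\ref{lem:rec} applies. If $\nu=0$, the same recursion holds for $\|\x^t-\y^t\|$ itself.
\end{proof}

We next write the error as a sum of nonnegative terms. Fix a minimizer $\x^*$. By the optimality condition there are $\ba_i\in\partial f_i(\x^*)$ such that $\bar\ba=\sum_i\omega_i\ba_i$ satisfies $\langle\bar\ba,\x-\x^*\rangle\ge0$ on $\X$. Put $\bc_i=\ba_i-\bar\ba$ and define the \emph{residuals}
\[
\rho_i(\x):=f_i(\x)-f_i(\x^*)-\langle\bc_i,\x-\x^*\rangle .
\]
Then $\|\bc_i\|\le2G$ and $\sum_i\omega_i\bc_i=0$. On $\X$, each $\rho_i$ is convex and $3G$-Lipschitz, and
\[
0\le\rho_i\le3GD,\qquad\sum_i\omega_i\rho_i=f-f^* .
\]
The third lemma shows that the residuals of the agents being visited are small.

\begin{lemma}\label{lem:res}
We have
\[
R:=\frac1{TM}\sum_{k<T}\sum_{\ell}\EE\rho_{s_\ell(k+1)}(\x^k)\lesssim
B:=\frac{D^2}{\lambda T}+\lambda G^2\Big(\delta+\frac\tau M\Big)+\frac{GD(\delta+\chi\tau)}T .
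\]
\end{lemma}

\begin{proof}
Let $\bb_k=\frac1M\sum_\ell\bc_{s_\ell(k+1)}$ and $\bar\bc_\ell^k=\sum_i\mu_\ell^{k+1}(i)\bc_i$. Summing \eqref{eq:step} with $\y=\x^*$ gives
\begin{equation}\label{eq:R}
R\le\frac{D^2}{2\lambda T}+\frac{\lambda G^2}2-\frac1T\sum_{k<T}\EE\langle\bb_k,\x^k-\EE\x^k\rangle-\frac1T\sum_{k<T}\langle\EE\bb_k,\EE\x^k-\x^*\rangle .
\end{equation}

For the first sum, fix $k$ and put $j_n=(k-n\tau)_+$ and $\z_n=\EE[\x^k\mid\GG_{j_n}]$. Then $\x^k-\EE\x^k=\sum_{n\ge0}(\z_n-\z_{n+1})$, and the terms with $j_n=0$ vanish. The $n$th term is centered and $\GG_{j_n}$-measurable. It is a conditional expectation of $\x^k-\z_{n+1}$, so its $L^2$ norm is at most $(n+1)V(\tau)$ by Lemma~\ref{lem:var}. If $j_n\ge1$, then
\[
\EE[\bb_k\mid\GG_{j_n}]=\frac1M\sum_\ell\sum_i[P^{n\tau+1}]_{s_\ell(j_n),i}\,\bc_i
\]
is an average of $M$ independent vectors. By \eqref{eq:mix}, the $\ell$th of them is within $4G2^{-n}$ of the deterministic vector $\bar\bc_\ell^k$. Hence this average has variance at most $16G^24^{-n}/M$. By the Cauchy--Schwarz inequality and \eqref{eq:VS},
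\[
|\EE\langle\bb_k,\x^k-\EE\x^k\rangle|\le\sum_{n\ge0}\frac{4G2^{-n}}{\sqrt M}(n+1)V(\tau)\lesssim\lambda G^2\Big(1+\frac\tau M\Big).
\]

For the second sum, \eqref{eq:mix} gives $\|\EE\bc_{s_\ell(k+1)}-\bar\bc_\ell^k\|\le4\chi G2^{-\lfloor k/\tau\rfloor}$. Replacing $\EE\bb_k$ by $\frac1M\sum_\ell\bar\bc_\ell^k$ therefore changes the sum by at most $8\chi GD\tau$. The sequence $\bar\bc_\ell^k$ is $\delta_\ell$-periodic with mean $\bar\bc_\ell=\sum_i\pi_\ell(i)\bc_i$, and $\sum_\ell\bar\bc_\ell=0$. The partial sums of $\bar\bc_\ell^k-\bar\bc_\ell$ have norm at most $4G\delta$. Since $\|\EE\x^{k+1}-\EE\x^k\|\le\lambda G$, summation by parts gives
\[
\Big|\sum_{k<T}\langle\bar\bc_\ell^k-\bar\bc_\ell,\EE\x^k-\x^*\rangle\Big|\le4G\delta(D+T\lambda G).
\]
Average this over $\ell$ and substitute the estimates in \eqref{eq:R}.
\end{proof}

It remains to control the agents that are not being visited. For each such agent $i$ we build a surrogate of $\x^k$, by conditioning one chain to visit $i$ while keeping the paths of the other chains fixed.

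Lemma~\ref{lem:lag} in the Appendix assigns a positive integer $n(i)$ to each recurrent state. Let $Q(\ell,i):=\pi_\ell(i)/M$, which is a probability distribution on pairs, and let $\mathcal N_n$ be the set of pairs with $Q(\ell,i)>0$ and $n(i)=n$. That lemma gives
\begin{equation}\label{eq:levels}
Q(\mathcal N_n)\le2^{5-n}.
\end{equation}
For $(\ell,i)\in\mathcal N_n$ and $k\ge0$, take $j=(k-n\tau)_+$ and define
\[
I_{\ell,i}^k:=\frac1{\delta_\ell}\sum_{r=1}^{\delta_\ell}1_{\{s_\ell(k+r)=i\}} .
\]
Call $(k,i)$ \emph{regular} if $k\ge n(i)\tau$ or $\chi=0$. In this case
\begin{equation}\label{eq:minor}
\EE[I_{\ell,i}^k\mid\GG_j]\ge\pi_\ell(i)/2 .
\end{equation}
For $k\ge n(i)\tau$ this is Lemma~\ref{lem:lag}. Otherwise $j=0$ and $\chi=0$, so the left side equals $\pi_\ell(i)$. For regular $(k,i)$ define
\[
\x_{\ell,i}^k:=\EE[\Lambda\x^k\mid\KK_\ell],\qquad\Lambda:=\frac{I_{\ell,i}^k}{\EE[I_{\ell,i}^k\mid\GG_j]},
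\]
and otherwise set $\x_{\ell,i}^k:=\x^k$. In both cases $\e_{\ell,i}^k:=\x_{\ell,i}^k-\x^k$ is $\GG_k$-measurable.

\begin{lemma}\label{lem:sur}
The points $\x_{\ell,i}^k$ lie in $\X$. For regular $(k,i)$,
\begin{equation}\label{eq:sur1}
\pi_\ell(i)\,\EE\rho_i(\x_{\ell,i}^k)\le2\,\EE[I_{\ell,i}^k\rho_i(\x^k)] .
\end{equation}
For all $k\ge0$ and $n\ge1$, with $j=(k-n\tau)_+$,
\begin{align}
\sum_{(\ell,i)\in\mathcal N_n}Q(\ell,i)\,\EE\|\e_{\ell,i}^k\|^2&\le6n^2S(\tau)^2,\label{eq:sur2}\\
\sum_{(\ell,i)\in\mathcal N_n}Q(\ell,i)\,\EE\big\|\EE[\e_{\ell,i}^k\mid\GG_j]\big\|^2&\le\frac{2n^2V(\tau)^2}M .\label{eq:sur3}
\end{align}
If $\nu=0$, then also $\|\e_{\ell,i}^k\|\le2n(i)S(\tau)$ almost surely.
\end{lemma}

\begin{proof}
Only regular pairs need attention. The chains are independent given $\GG_j$, so $\EE[\Lambda\mid\KK_\ell]=\EE[\Lambda\mid\GG_j]=1$. Therefore $\EE[\Lambda\,\cdot\mid\KK_\ell]$ and $\EE[\Lambda\,\cdot\mid\GG_j]$ are conditional expectations under a new probability measure, and they obey Jensen's inequality. In particular $\x_{\ell,i}^k\in\X$. By \eqref{eq:minor} we have $\pi_\ell(i)\Lambda\le2I_{\ell,i}^k$, and \eqref{eq:sur1} follows.

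Let $\y$ be given by Lemma~\ref{lem:stab}. For fixed $\ell$, $k$ and $n$, it does not depend on $i$. Since $\x_{\ell,i}^k-\y=\EE[\Lambda(\x^k-\y)\mid\KK_\ell]$,
\[
\pi_\ell(i)\,\EE\|\x_{\ell,i}^k-\y\|^2\le2\,\EE[I_{\ell,i}^k\|\x^k-\y\|^2].
\]
Sum over the states with $n(i)=n$, using $\sum_iI_{\ell,i}^k\le1$. Together with $\|\e_{\ell,i}^k\|^2\le2\|\x_{\ell,i}^k-\y\|^2+2\|\x^k-\y\|^2$, this proves \eqref{eq:sur2}. When $\nu=0$, both $\x^k$ and $\x_{\ell,i}^k$ are within $nS(\tau)$ of $\y$, which proves the last assertion.

Finally, $\Lambda$ is $\HH_\ell$-measurable. In the notation of Lemma~\ref{lem:var},
\[
\EE[\e_{\ell,i}^k\mid\GG_j]=\EE[\Lambda(\x^k-\z)\mid\GG_j]=\EE[\Lambda\bu_\ell\mid\GG_j].
\]
Thus $\pi_\ell(i)\,\EE\|\EE[\e_{\ell,i}^k\mid\GG_j]\|^2\le2\,\EE[I_{\ell,i}^k\|\bu_\ell\|^2]$. The left side of \eqref{eq:sur3} is then at most $\frac2M\sum_\ell\EE\|\bu_\ell\|^2$, and Lemma~\ref{lem:var} applies.
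\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each window $W$, convexity and Lipschitz continuity of the residuals give
\begin{equation}\label{eq:split}
f(\bar\x_W)-f^*\le\frac1L\sum_{k\in W}\sum_{\ell,i}Q(\ell,i)\rho_i(\x_{\ell,i}^k)
+3G\sum_{\ell,i}Q(\ell,i)\Big\|\frac1L\sum_{k\in W}\e_{\ell,i}^k\Big\| .
\end{equation}

\emph{First term.} Let $1\le r\le\delta_\ell$. If $k+r\le T$, then
\[
\EE\rho_{s_\ell(k+r)}(\x^k)\le\EE\rho_{s_\ell(k+r)}(\x^{k+r-1})+3\lambda G^2\delta .
\]
For the remaining values of $k<T$, of which there are fewer than $\delta$, we use $\rho_i\le3GD$. As the residuals are nonnegative, Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:visited}
\frac1{TM}\sum_{k<T}\sum_{\ell,i}\EE[I_{\ell,i}^k\rho_i(\x^k)]\le R+3\lambda G^2\delta+\frac{3GD\delta}T\lesssim B .
\end{equation}
By \eqref{eq:sur1}, this controls the regular pairs. For each $i$ there are at most $\chi n(i)\tau$ irregular times, and $\sum_{\ell,i}Q(\ell,i)n(i)\lesssim1$ by \eqref{eq:levels}. The irregular pairs therefore contribute $\lesssim\chi GD\tau/T$, and
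\begin{equation}\label{eq:first}
\frac1T\sum_{k<T}\sum_{\ell,i}Q(\ell,i)\,\EE\rho_i(\x_{\ell,i}^k)\lesssim B .
\end{equation}

\emph{Second term.} Fix $n$ and $(\ell,i)\in\mathcal N_n$. Write $\e_{\ell,i}^k=\bar\e^k+\tilde\e^k$, where $\bar\e^k=\EE[\e_{\ell,i}^k\mid\GG_{(k-n\tau)_+}]$. If $k'\ge k+n\tau$, then $\tilde\e^k$ is $\GG_{k'-n\tau}$-measurable, so $\EE\langle\tilde\e^k,\tilde\e^{k'}\rangle=0$. Consequently
\[
\EE\Big\|\frac1L\sum_{k\in W}\tilde\e^k\Big\|^2
\le\frac{\min\{L,2n\tau\}}{L^2}\sum_{k\in W}\EE\|\tilde\e^k\|^2
\le\frac{3n\tau}{\tau+L}\cdot\frac1L\sum_{k\in W}\EE\|\e_{\ell,i}^k\|^2 .
\]
For the other part we use $\|\frac1L\sum_k\bar\e^k\|^2\le\frac1L\sum_k\|\bar\e^k\|^2$. The Cauchy--Schwarz inequality on $\mathcal N_n$, together with \eqref{eq:levels}, \eqref{eq:sur2} and \eqref{eq:sur3}, now yields
\[
\sum_{(\ell,i)\in\mathcal N_n}Q(\ell,i)\,\EE\Big\|\frac1L\sum_{k\in W}\e_{\ell,i}^k\Big\|
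\lesssim2^{-n/2}n^{3/2}\Big(\frac{V(\tau)}{\sqrt M}+S(\tau)\sqrt{\frac\tau{\tau+L}}\Big).
\]
Sum over $n$ and average \eqref{eq:split} over the windows. This gives
\begin{equation}\label{eq:master}
\Err(T,L)\lesssim B+\frac{GV(\tau)}{\sqrt M}+GS(\tau)\sqrt{\frac\tau{\tau+L}} .
\end{equation}
By \eqref{eq:VS}, this is \eqref{eq:upper} with an additional term $GD\delta/T$. Now $GD\sqrt{\delta/T}\le D^2/(\lambda T)+\lambda G^2\delta$. If $\delta\le T$, the additional term is absorbed. If $\delta>T$, then \eqref{eq:upper} follows from $\Err(T,L)\le GD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
(i) Let $\tilde f_i(\x)=\min_{\y\in\X}\{f_i(\y)+\|\y-\x\|^2/(2\lambda)\}$, with minimizer $\mathbf p_i(\x)$. This Moreau envelope is convex and has gradient $(\x-\mathbf p_i(\x))/\lambda$, and the map $\mathbf p_i$ is nonexpansive. For $\x\in\X$ and $\g\in\partial f_i(\x)$, monotonicity gives $\langle\g-\nabla\tilde f_i(\x),\x-\mathbf p_i(\x)\rangle\ge0$, so $\|\nabla\tilde f_i(\x)\|\le G$. Also $f_i-\lambda G^2/2\le\tilde f_i\le f_i$ on $\X$.

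The proximal method is MISSA applied to the $\tilde f_i$. In the proof of Lemma~\ref{lem:stab}, the map that updates $\y^t$ before projection is now an average of the identity and $M-1$ of the maps $\mathbf p_i$, so it is nonexpansive. Hence $\|\x^{t+1}-\y^{t+1}\|\le\|\x^t-\y^t\|+\lambda G/M$. We may therefore use $S(w)=\lambda Gw/M$ in \eqref{eq:master}. Returning from the $\tilde f_i$ to the $f_i$ costs at most $\lambda G^2/2$.

(ii) By convexity it suffices to treat $L=1$. For regular $(k,i)$, let $Z=\sum_\ell I_{\ell,i}^k$, summed over the chains with $\pi_\ell(i)>0$. Given $\GG_j$, this is a sum of independent variables in $[0,1]$ with total mean at least $M\omega_i/2$, by \eqref{eq:minor}. By Chernoff's inequality, the event $E=\{Z<M\omega_i/4\}$ has probability at most $e^{-M\omega_i/16}$. Considering $E$ and its complement separately, and using the last assertion of Lemma~\ref{lem:sur},
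\[
\omega_i\rho_i(\x^k)\le\frac{4Z}M\rho_i(\x^k)+\sum_\ell Q(\ell,i)\rho_i(\x_{\ell,i}^k)+6G\,\omega_i\,n(i)S(\tau)1_E .
\]
Take expectations, sum over $i$ and average over $k$. The first two terms contribute $\lesssim B$ by \eqref{eq:visited} and \eqref{eq:first}, and so do the irregular pairs. The Cauchy--Schwarz inequality and \eqref{eq:levels} give $\sum_i\omega_in(i)e^{-M\omega_i/16}\lesssim\gamma$. Thus $\Err(T,1)\lesssim B+\gamma GS(\tau)$. Since $\gamma\le1$, we conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}\label{rem:transient}
From an arbitrary start, \eqref{eq:mix} shows that all chains are in recurrent states at time $t$, except with probability at most $M2^{-\lfloor t/\tau\rfloor}$. On that event Theorem~\ref{thm:upper} applies from time $t$ onward, conditionally on $\GG_t$, with the weights \eqref{eq:weights} of the classes actually entered. These are the weights of \cite{MCH} when each chain can reach only one recurrent class. Otherwise they can be random, and they cannot be replaced by their means. For example, let $M=1$, let $P$ be the $2\times2$ identity, let $s_1(0)$ be uniform, and let $f_{1,2}(x)=(x\mp1)^2$ on $[-1,1]$. For small stepsizes the iterates tend to $\pm1$, while the mean objective is minimized at $0$. The convergence theorems of \cite{MCH} require the same proviso.
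\end{remark}

\begin{remark}\label{rem:credit}
Theorem~2 of \cite{MCH}, which also allows biased errors, gives a limiting error $O(\lambda\ln(1/\lambda)+\nu)$. For centered errors, Theorem~\ref{thm:upper} gives
\[
\liminf_{k\to\infty}\EE[f(\x^k)-f^*]\lesssim\lambda G^2(\delta+\tau/M+\sqrt\tau).
\]
Conditioning on a delayed past is the standard tool of \cite{RNV,DAJJ,MCH}. Lemma~\ref{lem:stab} is the stability argument of Bassily et al.\ \cite{BFGT}. The second inequality in Lemma~\ref{lem:var} is a Markovian counterpart of an estimate of Amir, Livni and Srebro \cite{ALS} for a fixed sample. The first is Bessel's inequality, and a related principle explains the stability of bagging \cite{SBW}. Incremental proximal steps are studied in \cite{Bert}. The new ingredient is Lemma~\ref{lem:sur}. It uses the stability bound only for fluctuations, which average out in time, and it uses the much smaller mean effect for the bias.
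\end{remark}

\section{Worst-case examples}\label{sec:ex}

In this section we prove Theorem~\ref{thm:sharp}. By rescaling we assume $G=D=1$; the stepsize then stands for $\lambda G/D$. All errors $\boldsymbol\epsilon_\ell^k$ vanish, the chains start in equilibrium, and $T\ge\tau+\delta$. We show that for every $\lambda>0$,
\begin{align}
\mathcal E(\lambda)&\gtrsim\min\{1,\,1/(\lambda T)\},\label{eq:E0}\\
\mathcal E(\lambda)&\gtrsim\min\{\lambda\delta,\,1\},\label{eq:E1}\\
\mathcal E(\lambda)&\gtrsim\min\{\lambda\tau/M,\,1/\sqrt M\},\label{eq:E2}\\
\mathcal E(\lambda)&\gtrsim\min\big\{\lambda\tau/\sqrt{\tau+L},\,\sqrt{\tau/(\tau+L)}\big\}.\label{eq:E3}
\end{align}
If $\tau$ is below a universal constant, then \eqref{eq:E2} and \eqref{eq:E3} follow from \eqref{eq:E1}. So we may take $\tau$ large when proving them.

\subsection{One-dimensional examples}

Here $\X=[0,1]$, and $f$ is linear on $\X$ with $f^*=f(0)=0$. Hence $\Err(T,L)=\frac1T\sum_{k<T}\EE f(x^k)$ for every $L$.

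\emph{Proof of \eqref{eq:E0}.} Take one agent with $f(x)=ax$, where $a=\min\{1,1/(2\lambda T)\}$, and let $x^0=1$. Then $x^k\ge1/2$ for $k<T$.

\emph{Proof of \eqref{eq:E1}.} First take one agent with $f(x)=|x|$, and use the subgradient $-1$ at $0$. From $x^0=\min\{\lambda,1\}$, the iterates alternate between $x^0$ and $0$. This settles $\delta\le2$.

For $\delta\ge3$, let all chains follow the deterministic cycle $1,\dots,\delta$, with $s_\ell(1)=1$. Here $\Delta$ is the identity, so the mixing time is $1$. Put $h=\lfloor\delta/3\rfloor$. Let $f_i(x)=-x$ for $i\le h$ and $f_i(x)=x$ otherwise, so that $f(x)\ge x/3$ on $\X$. In each of the $\lfloor T/\delta\rfloor$ complete cycles, the iterate after $t\le h$ steps is at least $\min\{\lambda t,1\}$. Summing gives \eqref{eq:E1}.

\emph{Proof of \eqref{eq:E2}.} Assume $\tau\ge132$. Take two agents, labelled $\pm1$. At each step a chain is resampled uniformly with probability $p=2/\tau$, and otherwise stays where it is. The mixing time is at most $\tau$, because $2(1-p)^\tau\le1/2$. Let $f_{\pm1}(x)=(\zeta\pm\frac12)x$ with $\zeta=1/(20\sqrt M)$, so that $f(x)=\zeta x$.

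Let $N=\lfloor\tau/132\rfloor$, fix $k\ge N$, and put $\sigma_r=\sum_\ell s_\ell(k-N+r)$. We have $\EE\sigma_0^2=M$ and $\EE\sigma_0^4\le3M^2$. By the Paley--Zygmund inequality and symmetry, $\sigma_0\le-\sqrt M/2$ with probability at least $3/32$. Given the states at time $k-N$, the process $(1-p)^{-r}\sigma_r$ is a martingale. Its variance at $r=N$ is $M((1-p)^{-2N}-1)\le M/32$. By Kolmogorov's inequality, it stays within $\sqrt M/4$ of $\sigma_0$ for $r\le N$ with probability at least $1/2$.

So, with probability at least $3/64$, we have $\sigma_r\le-\sqrt M/5$ for all $r\le N$. On that event the averaged slope $\zeta+\sigma_r/(2M)$ is at most $-\zeta$ for $N$ consecutive steps, and $x^k\ge\min\{\lambda N\zeta,1\}$. Hence $\EE f(x^k)\gtrsim\min\{\lambda N\zeta^2,\zeta\}$ for all $k\ge N$, which proves \eqref{eq:E2}.

\subsection{An example in which the speedup saturates}

We now prove \eqref{eq:E3}. The method will repeatedly build up a vector that the agents about to be visited do not penalize, although half of all agents do. The masked norm below comes from \cite{SSSS}, the maximum term from \cite{BFGT,AKL}, and the use of memory coordinates from \cite{KLMS}. The last paper obtains a lower bound of the same form as $\sqrt\tau/T^{3/4}$ for sampling without replacement. Here we need a chain that mixes in $O(N)$ steps, and yet lets $M$ unsynchronized copies be anticipated for $N$ steps.

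\emph{The chain.} Let $K=10\cdot4^6$, assume $\tau\ge2K$, and put $N=\lfloor\tau/K\rfloor$ and $q=4M$. A state is a triple $(a,b,c)$, with labels $a,b\in\{1,\dots,q\}$ and a counter $c\in\{0,\dots,N\}$. There are $16M^2(N+1)\le M^2\tau$ states. If $c>0$, the chain moves to $(a,b,c-1)$. If $c=0$, it stays with probability $1-1/N$, and otherwise \emph{shifts} to $(b,b',N)$ with a fresh uniform label $b'$. The chain is irreducible and aperiodic. By symmetry, its first label is uniform in equilibrium. During the $N$ steps after a visit to $(a,b,c)$, the first label lies in $\{a,b\}$.

From any state the counter reaches $0$ within $N$ steps. With probability at least $1/4$, the next two waits for a shift each last at most $N$ steps. In that case the chain reaches counter $0$ with two fresh labels by time $5N$. It then stays there until time $5N$ with probability at least $(1-1/N)^{5N}\ge4^{-5}$. So every row of $P^{5N}$ dominates $4^{-6}$ times one fixed distribution. After $2\cdot4^6$ such blocks the total variation distance to equilibrium is at most $e^{-2}<1/4$. The mixing time is therefore at most $KN\le\tau$.

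\emph{The functions.} Write $\x=(\bv,\bu)$, where $\bu\in\R^q$ and $\bv$ has one block $\bv_A\in\R^N$ for each set $A$ of $q/2$ labels. Let $\e_{A,r}$ be the coordinate vectors of $\bv$. Put
\[
\alpha=\min\Big\{\frac\lambda4,\frac1{2\sqrt N}\Big\},\qquad
\zeta=\frac{\min\{1,\lambda\}}{2\sqrt q},\qquad
\X=\{\bv\ge0:\|\bv\|\le\tfrac12\}\times[0,\zeta]^q,
\]
and
\[
f_{(a,b,c)}(\bv,\bu)=\frac\alpha\lambda\max\Big\{0,\max_{A,r}(-v_{A,r})\Big\}
+\frac14\big\|(\bv_A)_{A\not\ni a}\big\|
+\frac1{2\lambda}\|\bu-\zeta\mathbf 1_{\{a,b\}}\|^2 .
\]
The diameter of $\X$ is less than $1$, and subgradients on $\X$ have norm at most $\frac14+\frac14+\frac12$. The first term vanishes on $\X$. For uniform $a$, the norm in the second term is at most $\|\bv\|$ and has mean square $\|\bv\|^2/2$, so its mean is at least $\|\bv\|/2$. Therefore
\begin{equation}\label{eq:gap}
f(\bv,\bu)-f^*\ge\|\bv\|/8\qquad\text{on }\X .
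\end{equation}

\emph{The subgradients.} Fix a rule that assigns to $\bu$ a set $A(\bu)$ of $q/2$ labels, containing the support of $\bu$ whenever this is possible. For the first term we choose
\[
-\frac\alpha\lambda\e_{A(\bu),1}\ \text{ if }\bv=0,\ \bu\ne0;\qquad
-\frac\alpha\lambda\e_{A,r+1}\ \text{ if }\bv=\alpha(\e_{A,1}+\dots+\e_{A,r}),\ 1\le r<N;
\]
and $0$ at all other points of $\X$. These are subgradients, because the maximum equals $0$ and the selected coordinate of $\bv$ vanishes. For the second term we choose the gradient where the norm is positive, and $0$ elsewhere. The third term is differentiable.

\emph{The trajectory.} Start from $\x^0=0$, so that $\bv^1=0$. For $k\ge1$, the vector $\bu^k$ is the average of $\zeta\mathbf 1_{\{a,b\}}$ over the states $s_\ell(k)$. Thus $A(\bu^k)$ contains all the labels of these states, of which there are at most $2M$.

A \emph{round} begins at each time $k\ge1$ with $\bv^k=0$. Let $A=A(\bu^k)$. For the next $N$ steps all first labels lie in $A$, so the second term is inactive and
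\[
\bv^{k+r}=\alpha(\e_{A,1}+\dots+\e_{A,r}),\qquad1\le r\le N .
\]
From then until the next round, $\bv^t=\theta_t\bv^{k+N}$ with
\[
\theta_{k+N}=1,\qquad\theta_{t+1}=(\theta_t-\beta F_{t+1})_+,\qquad\beta=\frac{\lambda}{4\alpha\sqrt N}\ge\frac1{\sqrt N},
\]
where $F_t$ is the fraction of chains whose first label at time $t$ lies outside $A$. By mixing, given the history up to any time $t\ge k$, the average of $F_{t+\tau+1},\dots,F_{t+2\tau}$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. In that case $\theta$ reaches $0$, since $\beta\tau/8\ge1$. It follows that every round lasts more than $N$ steps and has expected length at most $N+16\tau\le17\tau$.

\emph{The error.} Call the times $k+r$ with $N/2\le r\le N$ \emph{good}, where $k$ is the beginning of a round. Let $J=\lfloor(T-N-2)/(34\tau)\rfloor$. By Markov's inequality, with probability at least $1/2$ the first $J$ rounds last at most $34\tau J$ steps in total. All good times of the first $J+1$ rounds are then smaller than $T$. So the expected number of good times below $T$ is at least $(J+1)N/4\gtrsim T$.

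Let a window $W$ contain $Y_W$ good times. It meets at most $2+L/N$ rounds. All inner products $\langle\bv^t,\bv^{t'}\rangle$ are nonnegative, and those between good times of the same round are at least $\alpha^2N/2$. The Cauchy--Schwarz inequality over the rounds gives
\[
\Big\|\sum_{t\in W}\bv^t\Big\|^2\ge\frac{\alpha^2N}2\cdot\frac{Y_W^2}{2+L/N}.
\]
Take square roots, apply \eqref{eq:gap} and average over the windows:
\[
\Err(T,L)\gtrsim\frac{\EE\sum_WY_W}T\,\alpha\sqrt N\sqrt{\frac N{N+L}}
\gtrsim\min\{\lambda\sqrt\tau,1\}\sqrt{\frac\tau{\tau+L}} .
\]
This proves \eqref{eq:E3}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:upper} and $\Err(T,L)\le1$; for \eqref{eq:sharp2}, take $\lambda=(\kappa T)^{-1/2}$. If $\lambda\le1/(\tau+\delta)$, each minimum in \eqref{eq:E1}--\eqref{eq:E3} equals its first entry. Together with \eqref{eq:E0}, this proves \eqref{eq:sharp1}.

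Now let $\lambda>0$ be arbitrary, and let $\kappa'$ be any of the three terms of $\kappa$. Note that $\kappa'\le T$. If $\lambda\le(\kappa'T)^{-1/2}$, then \eqref{eq:E0} gives $\mathcal E(\lambda)\gtrsim\sqrt{\kappa'/T}$. Otherwise we use the corresponding bound among \eqref{eq:E1}--\eqref{eq:E3}. Its first entry is $\lambda\kappa'\ge\sqrt{\kappa'/T}$. Its second entry is also at least $\sqrt{\kappa'/T}$, because $T\ge\delta$, $T\ge\tau$ and $T\ge\sqrt{\tau+L}$, respectively. This proves \eqref{eq:sharp2}.
\end{proof}

\subsection{A bound for all algorithms}

The term $\tau/M$ is not specific to MISSA. The following standard testing argument extends the single-chain lower bound of \cite{DAJJ} to $M$ chains.

\begin{proposition}\label{prop:all}
Let $T\ge\tau$. There is an irreducible aperiodic chain with mixing time at most $\tau$ for which the following holds. Every algorithm that sees only the functions of the agents visited by $M$ stationary copies in $T$ steps has worst-case expected error $\gtrsim\sqrt{\tau/(MT)}$.
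\end{proposition}

\begin{proof}
Take $m$ agents, and resample uniformly with probability $\min\{1,2/\tau\}$ at each step. The expected number of agents visited is at most $3MT/\tau$. Let $\zeta^2=\tau/(24MT)$ and let $\sigma$ be a uniform sign. Given $\sigma$, let $\theta_1,\dots,\theta_m$ be independent signs with mean $\sigma\zeta$, and put $f_i(x)=\theta_ix$ on $[-\frac12,\frac12]$.

Each visited agent contributes at most $4\zeta^2$ to the Kullback--Leibler divergence between the laws of the observations under $\sigma=\pm1$. The total is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Any output $\hat x$ therefore satisfies $\EE[\sigma\hat x]\ge-1/4$. With $\bar\theta=\frac1m\sum_i\theta_i$,
\[
\EE[f(\hat x)-f^*]\ge\EE[\bar\theta(\hat x+\sigma/2)]\ge\zeta\,\EE[\sigma\hat x+\tfrac12]-\EE|\bar\theta-\sigma\zeta|\ge\frac\zeta4-\frac1{\sqrt m}.
\]
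Choose $m\ge64/\zeta^2$.
\end{proof}

The term $T^{-1/2}$ is also unavoidable in high dimension for first-order methods that query one point per iteration, even when all $f_i$ coincide \cite{NY}. So, for aperiodic chains, the averaged iterate of MISSA is minimax optimal among these methods once $T\gtrsim\max\{\tau,\min\{M,\tau\}^2\}$.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case behavior of MISSA with a constant stepsize, up to universal constants. Three separate effects make up the error. The period is not helped by parallelism when the chains move in phase. The mixing time is divided by the number of chains. The temporary overfitting caused by nonsmoothness is not reduced by more chains until they begin to cover the network, but it is removed by averaging in time or by proximal steps.

The example that exhibits the third effect has polynomially many agents but exponential dimension, and it uses a particular choice of subgradients. It would be interesting to find the exact dependence of this term on the dimension and on the number of agents, and to see what variable stepsizes can achieve for the last iterate.

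\appendix

\section{Preliminary results}

\begin{lemma}\label{lem:rec}
Let $a,b\ge0$. If $v_0=0$, $v_t\ge0$ and $v_{t+1}^2\le v_t^2+2av_t+b^2$ for all $t$, then $v_t\le b\sqrt t+at$.
\end{lemma}

\begin{proof}
By induction, $v_{t+1}^2\le(v_t+a)^2+b^2\le(b\sqrt t+a(t+1))^2+b^2\le(b\sqrt{t+1}+a(t+1))^2$.
\end{proof}

The next lemma adapts the standard comparison between separation and total variation \cite{LP}. The waiting time is allowed to depend on the target state, which removes the need for reversibility.

\begin{lemma}\label{lem:lag}
Consider a recurrent class with stationary distribution $\pi$ and period $p$. There are positive integers $n(i)$, indexed by the class, such that $\pi\{i:n(i)\ge n\}\le2^{5-n}$ for all $n$, and
\[
\frac1p\sum_{r=1}^p[P^{t+r}]_{hi}\ge\frac{\pi(i)}2
\]
for all $h,i$ in the class and all $t\ge n(i)\tau$.
\end{lemma}

\begin{proof}
Number the cyclic classes by $\mathbb Z/p\mathbb Z$ in the order in which they are visited. Let $c(i)$ be the number of the class of $i$, and let $\eta_c$ be the restriction of $p\pi$ to class $c$. Let $\hat P_{iu}=\pi(u)P_{ui}/\pi(i)$ be the reversed chain, and put $\varepsilon_t(i)=\|[\hat P^t]_{i\cdot}-\eta_{c(i)-t}\|_1$. Since $\pi(i)[\hat P^t]_{iu}=\pi(u)[P^t]_{ui}$ and $\pi(i)\eta_{c(i)-t}(u)=\pi(u)\eta_{c(u)+t}(i)$,
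\[
\sum_i\pi(i)\varepsilon_t(i)=\sum_u\pi(u)\|[P^t]_{u\cdot}-\eta_{c(u)+t}\|_1 .
\]
By \eqref{eq:mix}, this is at most $2^{-b}$ when $t=b\tau$ with an integer $b\ge1$. Let $b(i)$ be the least $b\ge1$ with $\varepsilon_{b\tau}(i)\le1/4$. Markov's inequality gives $\pi\{i:b(i)>b\}\le2^{2-b}$. Thus $n(i):=b(i)+2$ satisfies the tail bound.

Fix $h$, $i$ and $t\ge n(i)\tau$, and write $b=b(i)$. Choose $t'\in\{t+1,\dots,t+p\}$ with $c(h)+t'=c(i)$. Put $\xi=[P^{t'-b\tau}]_{h\cdot}$, $\xi'=[\hat P^{b\tau}]_{i\cdot}$ and $\eta=\eta_{c(i)-b\tau}$. Both $\xi$ and $\xi'$ are carried by the support of $\eta$ and lie within $1/4$ of $\eta$ in $\ell_1$. For $\xi$ this follows from \eqref{eq:mix} and $t'-b\tau\ge2\tau$. Hence $\sum_u\min\{\xi_u,\xi'_u\}\ge3/4$. By the Cauchy--Schwarz inequality, with sums over the support of $\eta$,
\[
\frac{[P^{t'}]_{hi}}{p\,\pi(i)}=\sum_u\frac{\xi_u\xi'_u}{\eta_u}\ge\Big(\sum_u\sqrt{\xi_u\xi'_u}\Big)^2\ge\frac9{16}.\qedhere
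\]
\end{proof}

\end{document}
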